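# Generalized Assignment Problem: Truthfulness for Both Sides without Money

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the generalized assignment problem (GAP) without payments or priors when the bins and the items are both strategic. Values and sizes are public, a bin and an item derive the same value from being paired, and either of them may hide the pair. We give a 12-approximation mechanism that is truthful in expectation for both sides and runs in expected polynomial time.

If running time is disregarded, the method gives ratio 6 under arbitrary packing constraints. It gives ratio 27/4 when bins have monotone submodular valuations and each item values its Shapley share. Suppose, more generally, that each element can be hidden by up to $k$ agents, whose additive utilities are proportional to the objective up to a factor $R$. We then obtain ratio $(k+1)!\,(1+\ln R)^k$, and we show that a loss exponential in $k$ is unavoidable already for $R=2$. For one-to-one matching with arbitrary public values, we give a mechanism, truthful in the same sense, under which every agent expects exactly half the value of its best stable partner.

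## 1. Introduction

In a two-sided market without money, it is much easier to give good incentives to one side than to both. Deferred acceptance is truthful for the proposers, but no stable matching mechanism is truthful for everyone [16]. The impossibility remains if stability is weakened to individual rationality and Pareto efficiency [1].

Procaccia and Tennenholtz proposed to escape such results by settling for approximately optimal welfare [15]. For assignment problems, this program has been carried out one side at a time. Dughmi and Ghosh let the *items* hide the bins they are compatible with [10]. Fadaei and Bichler let the *bins* hide items [11].

A pair, however, usually needs the consent of both of its members. We ask whether a constant fraction of the optimal value can still be guaranteed when both may withhold it.

### 1.1. Model

There is a set $I$ of bins and a set $J$ of items. Bin $i$ has capacity $C_i$. A pair $(i,j)$ has value $v_{ij}>0$ and size $w_{ij}$, and pairs with $w_{ij}>C_i$ are discarded. A feasible assignment uses each item at most once and respects the capacities. These data are public.

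Every bin and every item is an agent, and privately knows which of its pairs it accepts. The mechanism receives the set $E$ of pairs accepted by both ends. The utility of an agent is the total value of the assigned pairs that contain it. The objective is the total value of the assignment. We call this two-sided problem **GAP-TS**.

GAP-TS is a special case of what we call a *consent problem*. Such a problem has the following public data:

- a finite set of elements, and a family $\mathcal F$ of feasible sets that is closed under taking subsets;
- an objective $v:\mathcal F\to\mathbb R_{\ge0}$;
- a set $A$ of agents, where agent $a$ *owns* a set $D_a$ of elements, and these sets may overlap;
- utilities $u_a:\mathcal F\to\mathbb R_{\ge0}$, with $u_a(S)=0$ whenever $S\cap D_a=\emptyset$.

An element is available if all its owners accept it. Given the set $E$ of available elements, a mechanism $\mathcal A$ returns a random set $\mathcal A(E)$. We require two properties.

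*i.* (feasibility) With probability one, $\mathcal A(E)\subseteq E$ and $\mathcal A(E)\in\mathcal F$.

*ii.* (truthfulness) For every agent $a$ and all sets with $E\setminus D_a\subseteq E'\subseteq E$,
$$\mathbb E[u_a(\mathcal A(E))]\ \ge\ \mathbb E[u_a(\mathcal A(E'))].$$

Property *ii* makes hiding nothing a dominant strategy for a risk-neutral agent. The mechanism is an $\alpha$-approximation if, for every $E$, its expected objective value is at least $1/\alpha$ times the value of the best feasible subset of $E$.

We call a consent problem *additive* if $v(S)=\sum_{e\in S}v_e$ and $u_a(S)=\sum_{e\in S\cap D_a}u_{ae}$, with all $v_e,u_{ae}>0$. The *spread* $R_a$ of agent $a$ is the largest of the ratios $u_{ae}/v_e$, $e\in D_a$, divided by the smallest. GAP-TS is additive, has two owners per element, and has all spreads equal to 1.

Budgeted allocation, the application in [11], illustrates the model. Bins are advertisers who maximize value subject to a budget, and items are advertising slots. If the seller of slot $j$ collects the fixed bid $v_{ij}$, then the seller also has a stake in the assignment, and may block some advertisers in order to be matched with a better one.

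### 1.2. Discussion About the Assumptions

As in the formal definition in [11], an agent may hide pairs but may not invent them. A footnote in [11] states that the mechanisms there also resist invented pairs. We do not claim that stronger dominant-strategy property.

Values are assumed public because a mechanism without money cannot learn them from the bins alone, even for a single item [10, 11]. A second informed side changes this. If the value of a pair is known to both its members, the designer need not know it, provided that we accept ex post equilibrium in place of dominant strategies (Corollary 1).

Our ratios depend on the number of owners of an element. The next theorem, proved in the Appendix, shows that some such dependence is necessary.

**Theorem 1.** *Let $g\ge2$ divide $k$. There is an additive consent problem with $k$ agents, each owning all elements and having spread $2^{g-1}$, on which every truthful mechanism has ratio at least*
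$$\Big(\prod_{d=2}^{g}\frac{d}{2-2^{1-d}}\Big)^{k/g}\ \ge\ \Big(\frac{g}{2\mathrm e}\Big)^{k}.$$
*In particular, the ratio is at least $(4/3)^{k/2}$ for spread 2. In this problem at most one element can be selected.*

The closest earlier work treats a single strategic owner per element. For strategic items, Dughmi and Ghosh obtained a logarithmic ratio [10], and Chen, Gravin and Lu improved it to a constant [8]. The latter authors also introduced packing problems in which each agent may hide its own elements [7]. In that framework, Cembrano, Klimm, Knaack and Merino recently obtained ratio 6.018 for 2-exchange systems, and a logarithmic ratio for GAP with agents who hold several items [6].

For strategic bins, Fadaei and Bichler obtained ratio 4 in two special cases. In general they obtained $O(\ln(U/L))$, where $U$ and $L$ bound the value densities, and they asked whether a constant is possible [11]. Their equal-density algorithm is a serial dictatorship for the items. Hence, when $U$ and $L$ are public, their logarithmic bound also applies to GAP-TS. We know of no earlier constant bound for the two-sided problem.

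### 1.3. Results and Technique

We give a truthful 12-approximation for GAP-TS in expected polynomial time (Theorem 3). It has the constant ratio asked for in [11], and it is truthful for the items as well.

The method needs neither knapsack constraints nor additivity. Theorem 4 gives a constant ratio for every consent problem in which each agent's utility covers the effect of its withdrawal and the utilities sum to a bounded multiple of the objective. Theorem 5 treats additive problems with arbitrary spreads. When all elements have the same $k$ owners, it matches Theorem 1 up to a factor $2^{O(k)}$. Theorem 6 treats one-to-one matching with unrelated values on the two sides.

The difficulty is that utility is shared. With one owner per element, a mechanism can repair incentives by discarding part of an agent's allocation [6, 9]. With two owners, discarding a pair to correct the bin's utility also changes the item's utility.

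We use a single perturbation that serves both sides. Each agent $a$ receives a uniform random number $y_a\in[0,1]$, and we maximize with respect to the weights $(1-y_i-y_j)v_{ij}$. The derivative of the optimum in $y_a$ is minus the utility of $a$, for bins and items alike. At $y_a=1$, no pair of $a$ has positive weight. Integrating over $y_a$ therefore shows that the expected utility of $a$ equals its marginal contribution to a perturbed optimum. This is the form that utility takes under VCG payments, and hiding cannot increase it.

The derivative identity is the envelope theorem [13]. Random rescaling of bids has been used to estimate payments in auctions with money [2, 3]. Here the perturbation replaces the payments, and its additive form makes it work for all owners of an element at once. For efficient rounding we follow [10, 11].

## 2. Generalized Assignment Problem

Let $P(E)$ be the polytope of vectors $x\ge0$ satisfying
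$$\sum_i x_{ij}\le1\quad\forall j\in J,\qquad \sum_j w_{ij}x_{ij}\le C_i\quad\forall i\in I,\qquad x_{ij}=0\quad\forall (i,j)\notin E.$$
Write $v(x)=\sum_{i,j}v_{ij}x_{ij}$. For $a\in A=I\cup J$, let $u_a(x)$ be the part of this sum over the pairs that contain $a$.

We use the following rounding theorem. It combines the integrality gap of Shmoys and Tardos [18] with the decomposition method of [5, 12].

**Theorem 2** ([10]; see also [11]). *Given a rational $x\in P(E)$, one can compute in polynomial time a distribution over feasible assignments in which each pair $(i,j)$ has probability exactly $x_{ij}/2$.*

### 2.1. Truthful Mechanism for GAP-TS

For $y\in[0,1]^A$, define
$$\Phi_y(x)=\sum_{i,j}(1-y_i-y_j)\,v_{ij}x_{ij}=v(x)-\sum_{a\in A}y_au_a(x),$$
and let $W(E;y)=\max_{x\in P(E)}\Phi_y(x)$.

> **Algorithm 1: Two-sided GAP.**
>
> 1. Draw $y_a$ uniformly from $[0,1]$, independently for each bin and each item.
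> 2. Find a vertex $x(y)$ of $P(E)$ that maximizes $\Phi_y$.
> 3. Return an assignment drawn from the distribution that Theorem 2 gives for $x(y)$.

**Lemma 1.** *Algorithm 1 is truthful for every bin and every item.*

*Proof.* Fix an agent $a$ and the numbers $y_{-a}$ of the other agents. As a function of $y_a$, the optimum $W(E;y_a,y_{-a})$ is the maximum of finitely many affine functions, one for each vertex $x$ of $P(E)$. The function belonging to $x$ has slope $-u_a(x)$.

Thus $W$ is continuous and piecewise linear in $y_a$. Wherever it is differentiable, every maximizing vertex has slope equal to the derivative. Regardless of how ties are broken, we obtain
$$\int_0^1u_a(x(y))\,dy_a=W(E;0,y_{-a})-W(E;1,y_{-a}).$$

When $y_a=1$, every pair containing $a$ has nonpositive weight. Setting these coordinates to zero preserves feasibility and does not decrease $\Phi_y$. Hence $W(E;1,y_{-a})=W(E\setminus D_a;1,y_{-a})$, and so
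$$\int_0^1u_a(x(y))\,dy_a=W(E;0,y_{-a})-W(E\setminus D_a;1,y_{-a}).\tag{1}$$

If $a$ hides some pairs, the polytope in the first term shrinks, while the second term is unchanged. The right side of (1) therefore cannot increase. We now average over $y_{-a}$. Step 3 multiplies every expected utility by exactly $1/2$, so the claim follows. ∎

**Lemma 2.** *Algorithm 1 is a 12-approximation.*

*Proof.* Let $x^*$ be an optimal assignment. Deleting its pairs of negative weight leaves a point of $P(E)$. Writing $z^+=\max\{z,0\}$, we get
$$v(x(y))\ \ge\ \Phi_y(x(y))\ \ge\ \sum_{i,j}(1-y_i-y_j)^+\,v_{ij}x^*_{ij}.$$
On $[0,1]$, the sum $y_i+y_j$ has density $s$ at the point $s$. Therefore
$$\mathbb E(1-y_i-y_j)^+=\int_0^1(1-s)s\,ds=\frac16 .$$
Thus $\mathbb E\,v(x(y))\ge v(x^*)/6$, and rounding loses a factor 2. ∎

Replacing $y$ by a point of a fixed grid would make (1) only approximately true. The next lemma, proved in the Appendix, avoids this loss by drawing the digits of $y$ as they are needed.

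**Lemma 3.** *For rational input, Algorithm 1 can be executed exactly, with fair random bits, in expected polynomial time.*

Lemmas 1–3 give our first main result.

**Theorem 3.** *GAP-TS has a 12-approximation mechanism that is truthful for all bins and all items and runs in expected polynomial time.*

Algorithm 1 reads only the data of the pairs in $E$. This allows us to drop the assumption that these data are public.

**Corollary 1.** *Suppose that capacities are public, while the compatibility, value and size of each pair are known to its two members but not to the designer. Agents may report these data arbitrarily. There is a mechanism without money in which truthful reporting is an ex post Nash equilibrium for risk-neutral agents, and this equilibrium is a 12-approximation.*

*Proof.* Keep a pair only if both members report it as compatible, with the same value and size. Then run Algorithm 1. If everyone except $a$ is truthful, any report of $a$ produces the true instance with some pairs of $a$ deleted. Lemmas 1 and 2 apply. ∎

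### 2.2. General Constraints and Non-Additive Values

We turn to arbitrary consent problems. The mechanism of this subsection optimizes over $\mathcal F$, and we make no claim about its running time.

Write $S-a=S\setminus D_a$. We assume that, for some real $\kappa\ge1$, all $S\in\mathcal F$ and all agents $a$,
$$v(S)-v(S-a)+\sum_{b\ne a}\big(u_b(S-a)-u_b(S)\big)^+\ \le\ u_a(S),\tag{A}$$
$$\sum_{b\in A}u_b(S)\ \le\ \kappa\,v(S).\tag{B}$$

If no agent benefits from the withdrawal of another, (A) says that each agent's utility is at least its marginal contribution to the objective. When every element has two owners who each receive its value, both conditions hold with $\kappa=2$.

> **Algorithm 2: General consent problem.**
>
> 1. Draw $y$ uniformly from $[0,1]^A$.
> 2. Return a feasible set $S(y)\subseteq E$ maximizing $\Phi_y(S)=v(S)-\sum_a y_au_a(S)$, with ties broken by a fixed order.

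**Lemma 4.** *Under (A), Algorithm 2 is truthful.*

*Proof.* Let $W(E;y)$ denote the maximum in Step 2. It is again a maximum of finitely many affine functions of $y_a$, with slopes $-u_a(S)$. If $y_a=1$, then $u_a(S-a)=0$ gives
$$\Phi_y(S-a)-\Phi_y(S)=u_a(S)-\big(v(S)-v(S-a)\big)-\sum_{b\ne a}y_b\big(u_b(S-a)-u_b(S)\big).$$
This is nonnegative by (A), since $0\le y_b\le1$. Hence $W(E;1,y_{-a})=W(E\setminus D_a;1,y_{-a})$. Identity (1) follows with $S(y)$ in place of $x(y)$, and we conclude as in Lemma 1. ∎

Without additivity, we cannot bound the value element by element. Instead, we use the fact that (A) and (B) bound the sum of the agents' marginal contributions by a multiple of the objective. This is a self-bounding property, and we combine it with the Margulis–Russo derivative formula (see [4] for both).

**Lemma 5.** *Under (A) and (B), Algorithm 2 has ratio at most $(\kappa+1)^{\kappa+1}/2^{\kappa}$.*

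*Proof.* Let $S^*$ be optimal. For $p\in(0,1]$, put
$$S_p=S^*\setminus\bigcup_{a:\,y_a>p}D_a,\qquad h(p)=\mathbb E\,v(S_p).$$
Each agent is retained independently with probability $p$. Hence $h$ is a polynomial, and $h(1)=v(S^*)$.

The expectation of $v(S_p)$ is multilinear in the individual retention probabilities. Differentiating in each of them and summing gives
$$p\,h'(p)=\mathbb E\sum_{a:\,y_a\le p}\big(v(S_p)-v(S_p-a)\big)\ \le\ \mathbb E\sum_a u_a(S_p)\ \le\ \kappa\,h(p),$$
where the inequalities use (A) and (B). So $h(p)/p^\kappa$ is nonincreasing, and $h(p)\ge p^\kappa v(S^*)$.

Now condition on the set of retained agents, which determines $S_p$. A retained agent has conditional mean $\mathbb E\,y_a=p/2$. Every other agent has $u_a(S_p)=0$. By (B),
$$\mathbb E\,\Phi_y(S_p)\ \ge\ \Big(1-\frac{\kappa p}{2}\Big)h(p).$$
We also have $v(S(y))\ge\Phi_y(S(y))\ge\Phi_y(S_p)$. Choosing $p=2/(\kappa+1)$ yields
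$$\mathbb E\,v(S(y))\ \ge\ \frac1{\kappa+1}\Big(\frac2{\kappa+1}\Big)^{\kappa}v(S^*).\qquad∎$$

**Theorem 4.** *Every consent problem satisfying (A) and (B) has a truthful mechanism with ratio $(\kappa+1)^{\kappa+1}/2^{\kappa}$.*

As an application, let bin $i$ have a public monotone valuation $f_i$ with $f_i(\emptyset)=0$. The objective is the sum of the bins' values. If bin $i$ receives the bundle $T$, then item $j\in T$ has a public utility $\xi_{ij}(T)\ge0$, where $\sum_{j\in T}\xi_{ij}(T)=f_i(T)$.

This sharing rule is *cross-monotone* if no item's share decreases when other items leave its bundle. For submodular $f_i$, the marginal contributions in any fixed order are cross-monotone. So is their average over all orders, the Shapley value (see [14]).

**Corollary 2.** *For monotone valuations with cross-monotone sharing rules, and under any downward-closed constraints on the assignment, there is a $27/4$-approximation that is truthful for bins and items. This includes all monotone submodular valuations with Shapley shares.*

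*Proof.* Condition (B) holds with $\kappa=2$, so it remains to check (A). When a bin withdraws, the objective falls by exactly the bin's utility, and nobody gains.

Suppose that item $j$ withdraws from the bundle $T$ of bin $i$. The objective falls by $f_i(T)-f_i(T\setminus\{j\})$, and the bin does not gain. None of the remaining items of $T$ loses, and together they gain
$$f_i(T\setminus\{j\})-\big(f_i(T)-\xi_{ij}(T)\big).$$
The left side of (A) is therefore exactly $\xi_{ij}(T)$. For an unassigned item, both sides are zero. ∎

### 2.3. Unequal Values

We now consider additive problems in which the owners of an element may value it differently. Rescaling an agent's utility does not change its incentives. We choose the scales at random and keep only the elements for which (A) then holds.

**Theorem 5.** *Consider an additive consent problem in which every element has at most $k$ owners. Put*
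$$Z=\max_e\prod_{a:\,e\in D_a}(1+\ln R_a).$$

*(a) There is a truthful $(k+1)!\,Z$-approximation. In particular, the ratio is 6 for two owners and spreads 1, for every downward-closed $\mathcal F$.*

*(b) If there are $k$ agents and each owns all elements, there is a truthful $(k+1)Z$-approximation.*

*(c) In GAP, let the bins have values $v_{ij}$, and let the items have any public positive values of spread at most $R$. There is a $12(1+\ln R)$-approximation to the bins' total value that is truthful for both sides and runs in expected polynomial time.*

*Proof.* (a) For an agent $a$, let $r_1<\dots<r_T$ be the distinct ratios $u_{ae}/v_e$ over its public set $D_a$, and put $r_0=0$. Draw a scale $s_a$, independently for each agent, with
$$\Pr[s_a=r_t]=\frac{1-r_{t-1}/r_t}{Z_a},\qquad Z_a=\sum_{t=1}^T\Big(1-\frac{r_{t-1}}{r_t}\Big)\le1+\ln R_a .$$
By telescoping, for every $r\in\{r_1,\dots,r_T\}$,
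$$\mathbb E\Big[\frac{s_a}{r}\,\mathbf 1(s_a\le r)\Big]=\frac1{Z_a}.\tag{2}$$

Keep an element $e$ only if $u_{ae}/s_a\ge v_e$ for all its owners $a$. Run Algorithm 2 on the kept elements, with utilities $u_a/s_a$. These utilities satisfy (A), and the scales do not depend on the reports. By Lemma 4, the mechanism is truthful for every fixed choice of scales.

As in Lemma 2, the value of the output is at least
$$\sum_{e\in S^*\text{ kept}}\Big(v_e-\sum_{a:\,e\in D_a}y_a\frac{u_{ae}}{s_a}\Big)^+ .$$
Consider a kept element $e$ with $d\le k$ owners. The variable $z_a=y_au_{ae}/(s_av_e)$ is uniform on an interval that starts at 0 and contains $[0,1]$, with density $s_av_e/u_{ae}$. The integral of $(1-\sum_a z_a)^+$ over $\mathbb R_{\ge0}^d$ is $1/(d+1)!$. Given the scales, the expected contribution of $e$ is therefore
$$\frac{v_e}{(d+1)!}\prod_{a:\,e\in D_a}\frac{s_av_e}{u_{ae}} .$$
Averaging over the scales with (2) gives at least $v_e/((k+1)!\,Z)$.

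(b) In the mechanism of (a), break ties in favor of the empty set. If $\sum_a y_a\ge1$, no kept element has positive weight, so the output is empty. The complementary event has probability $1/k!$ and does not depend on the reports. Drawing $y$ conditionally on that event multiplies every expected utility, and the expected value, by $k!$.

(c) Apply (a) with $P(E)$ in place of $\mathcal F$, and round with Theorem 2. The proofs of truthfulness and of the ratio carry over as in Lemmas 1 and 2. The bins have spread 1, so $Z\le1+\ln R$. For fixed scales the weights are affine in $y$, which is all that the proof of Lemma 3 needs. ∎

For the problems of Theorem 1, part (b) gives ratio at most $(k+1)g^k$, and the lower bound is $(g/2\mathrm e)^k$. Their optimal ratio is thus $(\Theta(g))^k$. In this range, where $R=2^{g-1}$ and $g$ divides $k$, each owner costs a factor of order $1+\ln R$.

### 2.4. Matching with Arbitrary Values

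Finally, suppose that every bin holds at most one item, and that the public positive values of the two sides are unrelated. We measure the outcome against stable matchings, and obtain a guarantee that does not depend on the spreads. Each agent ranks its pairs by value, with ties broken by a fixed public order.

We use three classical facts [17].

1. There is a stable matching $M_I$ that gives every bin its best stable partner, and a stable matching $M_J$ that does so for every item.
2. All stable matchings match the same set of agents.
3. No agent can improve its partner in the matching that is optimal for its own side by changing its list.

**Theorem 6.** *For one-to-one matching with arbitrary public positive values, there is a mechanism that is truthful for both sides and gives every agent, in expectation, exactly half the value of its best stable partner. Its lottery is computable in polynomial time, and its expected size is at least a quarter of that of a maximum matching.*

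*Proof.* For a matched agent $a$, let $e(a)$ be its pair in the matching that is optimal for its side, and let $f(a)$ be its pair in the other one. Put $\rho_a=u_{a,f(a)}/u_{a,e(a)}\in(0,1]$.

Set $x_e=1/2$ for $e\in M_I\cap M_J$. Every pair in the symmetric difference $M_I\triangle M_J$ equals $e(a)$ for exactly one agent $a$, and then $f(a)$ also lies in $M_I\triangle M_J$. For these pairs, we require
$$x_{e(a)}=\tfrac12-\rho_a\,x_{f(a)}.\tag{3}$$
The right sides define a continuous map from the cube $[0,1/2]^{M_I\triangle M_J}$ to itself. By Brouwer's theorem, (3) has a solution in this cube, and linear programming finds one.

Choose $M_I$ or $M_J$ by a fair coin. Keep each common pair with probability $1/2$, and each other pair $e$ of the chosen matching with probability $2x_e$. Every pair $e$ then occurs with probability $x_e$.

By (3) and the choice on common pairs, each matched agent $a$ expects exactly $u_{a,e(a)}/2$. Agents without a stable partner receive nothing. The same holds for every reported graph, so Fact 3 gives truthfulness.

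A matched agent never receives more than $u_{a,e(a)}$, so it is assigned a partner with probability at least $1/2$. A stable matching is maximal, and hence has at least half the maximum size. ∎

Three questions remain open. We do not know the best constant for GAP-TS, or whether a deterministic mechanism can achieve any constant. We also do not know whether the factor $1+\ln R$ can be removed when every element has only two owners.

## References

[1] J. Alcalde, S. Barberà, Top dominance and the possibility of strategy-proof stable solutions to matching problems, Economic Theory 4 (1994).

[2] A. Archer, C. Papadimitriou, K. Talwar, É. Tardos, An approximate truthful mechanism for combinatorial auctions with single parameter agents, SODA 2003.

[3] M. Babaioff, R. Kleinberg, A. Slivkins, Multi-parameter mechanisms with implicit payment computation, EC 2013.

[4] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

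[5] R. Carr, S. Vempala, Randomized metarounding, STOC 2000.

[6] J. Cembrano, M. Klimm, M. Knaack, A. Merino, Strategyproof mechanisms without money for 2-exchange systems, arXiv:2612.01278 (2026).

[7] N. Chen, N. Gravin, P. Lu, Mechanism design without money via stable matching, arXiv:1104.2872 (2011).

[8] N. Chen, N. Gravin, P. Lu, Truthful generalized assignments via stable matching, Mathematics of Operations Research 39 (2014).

[9] R. Cole, V. Gkatzelis, G. Goel, Mechanism design for fair division: allocating divisible items without payments, EC 2013.

[10] S. Dughmi, A. Ghosh, Truthful assignment without money, EC 2010; arXiv:1001.0436.

[11] S. Fadaei, M. Bichler, Generalized assignment problem: truthful mechanism design without money, arXiv:1608.04273 (2016).

[12] R. Lavi, C. Swamy, Truthful and near-optimal mechanism design via linear programming, Journal of the ACM 58 (2011).

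[13] P. Milgrom, I. Segal, Envelope theorems for arbitrary choice sets, Econometrica 70 (2002).

[14] H. Moulin, S. Shenker, Strategyproof sharing of submodular costs: budget balance versus efficiency, Economic Theory 18 (2001).

[15] A. D. Procaccia, M. Tennenholtz, Approximate mechanism design without money, ACM Transactions on Economics and Computation 1 (2013).

[16] A. E. Roth, The economics of matching: stability and incentives, Mathematics of Operations Research 7 (1982).

[17] A. E. Roth, M. Sotomayor, Two-Sided Matching, Cambridge University Press, 1990.

[18] D. B. Shmoys, É. Tardos, An approximation algorithm for the generalized assignment problem, Mathematical Programming 62 (1993).

## Appendix

**Proof of Theorem 1.** Divide the $k$ agents into $k/g$ groups of size $g$. An element specifies an ordering of each group. Every element has objective value 1, every agent owns every element, and at most one element can be selected. The agent in position $t$ of its group has utility $2^{g-t}$. Each spread is therefore $2^{g-1}$.

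Fix a truthful $\alpha$-approximation, and let $X(E)$ be the probability that it selects an element on input $E$. Then $X(E)\le1$ for every $E$, and $X(E)\ge1/\alpha$ when $E$ is a singleton.

Let $E$ consist of all elements that agree with a prescribed initial segment of each ordering. Suppose that some group has a set $B$ of $d\ge2$ agents not yet placed. For $a\in B$, let $E_a\subseteq E$ consist of the elements that place $a$ next.

Agent $a$ can turn $E$ into $E_a$ by hiding, and it has utility $2^{d-1}$ for every element of $E_a$. Truthfulness gives
$$\mathbb E[u_a(\mathcal A(E))]\ \ge\ 2^{d-1}X(E_a).$$
On each element of $E$, the utilities of the agents in $B$ sum to $2^d-1$. Summing the inequality over $a\in B$ yields
$$X(E)\ \ge\ \frac{d}{2-2^{1-d}}\ \min_{a\in B}X(E_a).$$

Start from the set of all elements, and apply this bound for $d=g,g-1,\dots,2$ in each group in turn. The process ends at a singleton. Hence
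$$1\ \ge\ \frac1\alpha\Big(\prod_{d=2}^g\frac d{2-2^{1-d}}\Big)^{k/g}.$$
The product equals $4/3$ for $g=2$. In general it is at least $g!/2^g\ge(g/2\mathrm e)^g$. ∎

**Proof of Lemma 3.** Write $P(E)$ in standard form, with $q$ variables including the slack variables. The constraints do not depend on $y$. For each basis, every reduced cost is an affine function of $y$. There are at most $q2^q$ such functions altogether.

In round $b=1,2,\dots$, reveal the $b$-th binary digit of every $y_a$. This confines $y$ to a box of side $2^{-b}$. At the lower corner of the box, compute a feasible basis whose reduced costs are all nonpositive. Then test whether they are nonpositive throughout the box. Since they are affine, the whole round takes time polynomial in the input length and $b$.

If the test succeeds, return the vertex of this basis. It maximizes $\Phi_y$ whatever the remaining digits of $y$ are, so it is a valid choice in Step 2.

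If the test fails, one of the $q2^q$ functions is nonconstant and has a zero in the box. Fix a nonconstant affine function $\ell$. Let $c$ be the largest absolute value of its linear coefficients, attained at coordinate $a$. A zero in the box implies $|\ell(y)|\le c|A|2^{-b}$. Conditionally on $y_{-a}$, this event has probability at most $2|A|2^{-b}$.

By the union bound, more than $b$ rounds are needed with probability at most $2|A|\,q\,2^{q-b}$. The expected running time of Steps 1 and 2 is therefore polynomial. Step 3 samples from an explicit rational distribution of polynomial encoding length, which also takes expected polynomial time. ∎
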